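# Constraint sampling for almost budget balanced allocation of a divisible good: a counterexample and a short proof of a corrected guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the design of linear rebates for the Vickrey-Clarke-Groves (VCG) allocation of a divisible good by sampling constraints. The main theorem of Chorppath, Bhashyam & Sundaresan asserts that, if the efficient surplus is Lipschitz, an explicit number of samples brings the sampled constraint set and its optimal value close to the true ones. We show by a four-agent example that the theorem is false as stated. We then prove its full conclusion, with its sample size, under one added hypothesis: the total VCG payment is at least a positive constant times the second highest bid. This hypothesis holds for the family of valuations with which those authors illustrate their theorem. Without it, we prove the distance bound for the constraints at which the payment exceeds a chosen threshold. The proof consists of a union bound and a rescaling of the rebates, and invokes no result from learning theory, scenario optimization, or duality.**

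***Note to Practitioners*—Rebates computed from sampled bid profiles may need a subsidy at profiles that were not sampled. If the VCG payment is bounded away from zero on the sampled region, dividing all rebates by an explicit factor removes this need throughout the region, with high confidence. If agents can be satiated, the sampled program may be much too optimistic.**

***Index Terms*—Mechanism design, linear rebates, constraint sampling, error bounds, divisible good.**

## I. Introduction

A planner who shares a resource among strategic agents can obtain truthful reports and an efficient allocation by charging VCG payments. When the planner has no use for the money, as much of it as possible should go back to the agents. Moulin [2] and Guo & Conitzer [3] found optimal rebates for identical indivisible goods, and these rebates are linear in the ordered bids. Chorppath, Bhashyam & Sundaresan [1] took up linear rebates for a divisible good. Their design problem has a pair of linear constraints for every bid profile, and they retained a random sample of these. Their main result [1, Th. 3] bounds the number of samples needed to approximate both the constraint set and the optimal value.

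The argument in [1] starts from a theorem of de Farias & Van Roy [4], which rests on Vapnik-Chervonenkis theory. It then projects onto the true constraint set and estimates the volume of a ball of violating profiles. Thirumulanathan, Vinay, Bhashyam & Sundaresan [5] later gave a sampling guarantee for valuations $\theta_iU(a_i)$ with $U$ smooth, strictly concave and strictly increasing, after using monotonicity and homogeneity of the payments to reduce the set of profiles.

For general convex programs, Kanamori & Takeda [6] bounded the worst violation at a sampled solution. Mohajerin Esfahani, Sutter & Lygeros [7] bounded the error in the optimal value when a strictly feasible point exists. Theirs is the general result closest to ours. Its proof uses the scenario theorem of Campi & Garatti [8] and strong duality.

In this paper, we show that [1, Th. 3] cannot be proved at its stated strength, because both of its conclusions fail for some valuations that satisfy its hypotheses. We recover both conclusions when the VCG payment is at least a positive multiple of the second highest bid. The proof has two steps. The samples come close to every profile in the sampled region, so each constraint is nearly satisfied. Slightly smaller rebates then satisfy each constraint exactly.

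Neither device is new. The first is the usual packing argument for random coverings (see, for example, Reznikov & Saff [9]). The second is an instance of Robinson's idea [10] of moving toward a strictly feasible point, here the mechanism with no rebates. We also borrow from [1] the observations that the payment is Lipschitz and that the zero-one profiles bound the rebate coefficients. Everything we use is proved below.

Section II sets up the model and recalls the assertion of [1]. Section III states the corrected guarantee and gives valuations to which it applies. Section IV presents the counterexample, and Section V concludes. The guarantee is proved in the appendix.

## II. Efficient Allocation with Linear Rebates

### A. Payments and rebates

There are $n\ge2$ agents with types $\theta\in[0,1]^n$, whose ordered values are $\theta_{(1)}\ge\dots\ge\theta_{(n)}$. The set $A$ of allocations is a subset of the simplex $\{a\ge0:\sum_ia_i\le1\}$. The efficient surplus is
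$$\sigma(\theta)=\max_{a\in A}\sum_i v_i(a_i,\theta_i).$$
As in [1], the maximum is taken to be attained, and valuations are nonnegative (this is implicit in [1, eq. (10)]). The hypotheses of [1, Th. 3] are the following.

**Assumption 1.** *Each $v_i(\cdot,\theta_i)$ is concave and nondecreasing on $[0,1]$, and $v_i(\cdot,0)=0$. There is a $\Lambda>0$ such that $|\sigma(\theta)-\sigma(\theta')|\le\Lambda\|\theta-\theta'\|_\infty$ for all $\theta,\theta'$.*

The Euclidean Lipschitz constant $K_0(n)$ of [1] gives $\Lambda=\sqrt n\,K_0(n)$.

Write $\theta_{-i}$ for $\theta$ with its $i$th entry set to zero. If $a$ is efficient at $\theta$, the individual and total VCG payments are
$$p_i=\sigma(\theta_{-i})-\sum_{k\ne i}v_k(a_k,\theta_k),\qquad p(\theta)=\sum_i\sigma(\theta_{-i})-(n-1)\sigma(\theta).\tag{1}$$
Since $a$ is available at $\theta_{-i}$, we have $p_i\ge0$. Since $\sigma(\theta_{-i})\le\sigma(\theta)$, we have $p\le\sigma$. As $\sigma(0)=0$, it follows that
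$$0\le p\le\sigma\le\Lambda.\tag{2}$$

Given $c=(c_2,\dots,c_{n-1})$, an agent whose rivals bid $y_1\ge\dots\ge y_{n-1}$ receives the rebate $\sum_{k=2}^{n-1}c_ky_k$. The total rebate and the budget surplus are
$$R_c(\theta)=\sum_{k=2}^{n-1}c_k\big(k\theta_{(k+1)}+(n-k)\theta_{(k)}\big),\qquad B_c=p-R_c.$$
The voluntary participation constraint is
$$s_k:=c_2+\dots+c_k\ge0,\qquad 2\le k\le n-1.\tag{3}$$
With $y_n=0$, summation by parts writes each rebate as $\sum_{k=2}^{n-1}s_k(y_k-y_{k+1})$ (cf. [3, Lem. 1]). Thus (3) implies $R_c\ge0$, and hence $B_c\le\sigma$.

### B. The true and sampled programs

For a set $S$ of profiles, let $C[S]$ consist of the pairs $(c,L)$ with $L\ge0$ that satisfy (3) and
$$0\le B_c(\theta)\le L\sigma(\theta)\qquad\text{for all }\theta\in S.\tag{4}$$
The left inequality forbids a subsidy, and the right one bounds the efficiency loss by $L$. The condition $L\ge0$ is redundant once $\sigma$ is positive somewhere on $S$.

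Fix $\nu\in(0,1]$ and let
$$D=\Big\{\theta\in[0,1]^n:\ \sum_i\theta_i-\max_i\theta_i\ge\nu\Big\}.$$
This is the set $\Theta^N(\nu)$ of [1] without the origin, where (4) is vacuous. It is convex, because $\sum_i\theta_i-\max_i\theta_i$ is concave. It has positive volume except in the trivial case $n=2$, $\nu=1$, which we exclude.

Let $e_k$ be the profile with $k$ ones followed by zeros. Let $W$ consist of $e_0,\dots,e_n$ and $m$ independent uniform samples from $D$. The true and sampled constraint sets are
$$C(\nu)=C[D],\qquad \hat C(\nu)=C[W],$$
and $V(\nu)$, $\hat V(\nu)$ denote the least values of $L$ on them. We have $e_k\in D$ for $k\ge2$, while $p=R_c=0$ at $e_0$ and $e_1$. Hence $C(\nu)\subseteq\hat C(\nu)$ and $\hat V(\nu)\le V(\nu)$.

With $d$ denoting Euclidean distance, the main theorem of [1] reads as follows.

**Assertion** ([1, Th. 3]). *Under Assumption 1, there is a $K_1(n)>0$ with the following property. If $\tau>0$, $\delta\in(0,1)$, $\varepsilon=K_1(n)\nu^n\tau^n$ and*
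$$m\ge\frac4\varepsilon\Big((n-1)\ln\frac{12}\varepsilon+\ln\frac2\delta\Big),\tag{5}$$
*then, with probability at least $1-\delta$,*
$$\sup_{z\in\hat C(\nu)}d(z,C(\nu))\le\tau\qquad\text{and}\qquad|V(\nu)-\hat V(\nu)|\le\tau.\tag{6}$$

## III. Accuracy of the Sampled Program

Our main result replaces $\nu$ in the sample size by a threshold $\rho$ on the VCG payment. Put
$$M=2n^2\Lambda(\sqrt n\,\Lambda+2).$$

**Theorem 1.** *Let Assumption 1 hold. Let $\rho,\tau>0$, $\delta\in(0,1)$ and $\varepsilon=(\rho\tau/M)^n$. If $\varepsilon<1$, suppose that*
$$m\ge\frac1\varepsilon\ln\frac1{\varepsilon\delta}.\tag{7}$$
*Then the following hold with probability at least $1-\delta$.*

*(a) Every point of $\hat C(\nu)$ is within distance $\tau$ of $C[\{\theta\in D:p(\theta)\ge\rho\}]$.*

*(b) If $p\ge\rho$ on all of $D$, then (6) holds.*

The proof, in the appendix, exhibits the nearby point. For $(c,L)\in\hat C(\nu)$ it is
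$$\Big(\frac c{1+t},\ L+2t\Big),\qquad t=\frac\tau{\sqrt n\,\Lambda+2}.\tag{8}$$

**Corollary 1.** *Let Assumption 1 hold, and suppose that $p(\theta)\ge\kappa\theta_{(2)}$ for some $\kappa>0$ and all $\theta$. Then the Assertion holds for every $\nu\in(0,1]$, with*
$$K_1(n)=\Big(\frac{\kappa}{(n-1)M}\Big)^n.$$

*Proof:* On $D$ we have $\theta_{(2)}\ge\nu/(n-1)$. Apply Theorem 1(b) with $\rho=\kappa\nu/(n-1)$, and note that (5) implies (7) when $\varepsilon<1$. ■

The added hypothesis can be checked from the valuations. It is enough that every agent attaches some value, in proportion to her type, to the second half of the good.

**Theorem 2.** *Let Assumption 1 hold and let $A$ be the whole simplex. If*
$$v_i(1,x)-v_i(\tfrac12,x)\ge\kappa x\qquad\text{for all }i\text{ and all }x\in[0,1],$$
*then $p(\theta)\ge\kappa\theta_{(2)}$ for all $\theta$.*

*Proof:* The valuations are nondecreasing, so some efficient allocation $a$ has $\sum_ia_i=1$. One of the two highest bidders, say $j$, has $a_j\le\frac12$. The function $f(b)=v_j(a_j+b,\theta_j)-v_j(a_j,\theta_j)$ is concave with $f(0)=0$, hence subadditive. For $i\ne j$, handing the share of $i$ to $j$ shows that $p_i\ge f(a_i)$. Since $p_j\ge0$,
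$$p(\theta)\ge\sum_{i\ne j}f(a_i)\ge f(1-a_j)\ge v_j(1,\theta_j)-v_j(\tfrac12,\theta_j)\ge\kappa\theta_{(2)}.\qquad■$$

For example, let $v_i=\theta_iU_i(a_i)$ on the whole simplex, with each $U_i$ nonnegative, concave and strictly increasing. Then $\sigma$ is a maximum of linear functions of $\theta$ whose $i$th coefficients lie in $[0,U_i(1)]$. We may take $\Lambda=\sum_iU_i(1)$ and $\kappa=\min_i\big(U_i(1)-U_i(\frac12)\big)$, and so the Assertion holds. This covers the family of [1, Th. 4] and the valuation $\theta_i\log(1+a_i)$ simulated there.

The indivisible goods examples in [1] need no added hypothesis. In them $\sigma$, and therefore $p$, is linear in the ordered bids. Every ordered profile is a nonnegative combination of the $e_k$, so $\hat C(\nu)=C(\nu)$.

## IV. Failure under the Lipschitz Assumption Alone

We now take agents who are satiated by half of the good.

**Theorem 3.** *Let $n=4$, let $A$ be the whole simplex, let $\alpha\in(0,1]$, and let*
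$$v_i(a_i,\theta_i)=\theta_i^{1+\alpha}\min\{2a_i,1\}.$$
*Then Assumption 1 holds with $\Lambda=8$. For every $\nu\in(0,1]$ and $m\ge1$, with probability at least $3/4$,*
$$\sup_{z\in\hat C(\nu)}d(z,C(\nu))\ \ge\ V(\nu)-\hat V(\nu)\ \ge\ \tfrac14\,(20\sqrt m)^{-\alpha}.\tag{9}$$
*In particular, both conclusions of the Assertion fail for $\alpha=1/3$, even if $K_1$ may depend on the valuations and on $\nu$.*

*Proof:* Each $v_i$ is concave and nondecreasing in $a_i$, vanishes at $\theta_i=0$, and is $2$-Lipschitz in $\theta_i$. So Assumption 1 holds with $\Lambda=2n$ for any number of agents. It is efficient to give half of the good to each of the two highest bidders. Hence
$$\sigma=\theta_{(1)}^{1+\alpha}+\theta_{(2)}^{1+\alpha},\qquad p=2\theta_{(3)}^{1+\alpha},$$
$$R_c=2c_2(\theta_{(2)}+\theta_{(3)})+c_3(\theta_{(3)}+3\theta_{(4)}).$$

*The true program.* Let $(c,L)\in C(\nu)$. The profiles $(1,1,x,x)$, $0\le x\le1$, all lie in $D$. At $x=0$, (4) gives $c_2\le0$, so (3) forces $c_2=0$ and $c_3\ge0$. For $x>0$, (4) gives $4c_3x\le2x^{1+\alpha}$, and letting $x\to0$ yields $c_3=0$. At $x=1$ we have $p=\sigma=2$, so $L\ge1$. Since $(0,0,1)$ is feasible by (2), $V(\nu)=1$.

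*The sampled program.* Put $u=1/(20\sqrt m)$ and $\gamma=u^\alpha$. The profiles with $\theta_{(3)}<u$ have two coordinates below $u$, and so occupy a volume of at most $6u^2$. The set $D$ contains $[\frac12,1]^4$, which has volume $1/16$. The probability that some sample has $\theta_{(3)}<u$ is therefore at most $96mu^2<1/4$.

Suppose that no sample does. Then every $\theta\in W$ has $\theta_{(3)}=0$ or $\theta_{(3)}\ge u$. For $c=(0,\gamma/2)$ we get, on $W$,
$$\frac\gamma4\,p\ \le\ \frac\gamma2\,\theta_{(3)}\ \le\ R_c\ \le\ 2\gamma\,\theta_{(3)}\ \le\ p.$$
Thus $0\le B_c\le(1-\gamma/4)\sigma$ on $W$, and $\hat V(\nu)\le1-\gamma/4$. This is the second inequality of (9). The first holds because $L$ is a coordinate of $z$.

*The contradiction.* Take $\alpha=1/3$ and $\delta=1/2$, and fix $\nu$ and $K_1>0$. As $\tau\to0$, the least $m$ satisfying (5) is $O(\tau^{-4}\ln(1/\tau))=o(\tau^{-6})$. The right side of (9) is at least $m^{-1/6}/12$, which exceeds $\tau$ for small $\tau$. Each inequality in (6) then has probability at most $1/4<1-\delta$. ■

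For any given $m$, a small enough $\alpha$ makes the right side of (9) exceed $1/8$, while $\Lambda$ stays equal to $8$. So no sample size depending only on $n,\Lambda,\nu,\tau,\delta$ can rescue the Assertion.

The faulty step in [1] is its equation (26), which equates the distance to $C(\nu)$ with the distance to one violated constraint. An intersection of half-spaces can be much farther away than each of them. In our example with $\alpha=1/3$, the point $(0,b,1)$, $b>0$, is at distance $b$ from $C(\nu)$. It violates a constraint only if $\theta_{(3)}<(2b)^3$, and then by at most $32b^4$. The normal of such a constraint has length at least $2\theta_{(2)}\ge2\nu/3$. Every individual half-space is thus within $48b^4/\nu$ of the point.

## V. Conclusions

A Lipschitz efficient surplus does not by itself determine how many samples the rebate design problem needs. The guarantee asserted in [1] does hold if, in addition, the VCG payment is at least a positive multiple of the second highest bid. It then follows from a covering by the samples and one rescaling, which also supplies rebates that need no subsidy on the sampled region. The added hypothesis is not necessary in every instance, as the indivisible goods examples show. We have not characterized all valuations for which the Assertion holds.

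## Appendix A
## Proof of Theorem 1

We first show that every profile in $D$ is near a point of $W$, and next that the budget surplus varies slowly with the profile. Together, these show that (4) holds on $D$ up to a small error, which the rescaling (8) absorbs. Distances between profiles, and Lipschitz constants, refer to $\|\cdot\|_\infty$. With $t$ as in (8), put
$$r=\varepsilon^{1/n}=\frac{\rho t}{2n^2\Lambda}.$$

**Lemma 1.** *With probability at least $1-\delta$, every $\theta\in D$ is within $2r$ of a point of $W$.*

*Proof:* If $r\ge1$, the point $e_n$ serves for every $\theta$. Let $r<1$. For $\theta\in D$, the set $D_\theta=(1-r)\theta+rD$ lies in $D$ by convexity. It contains $\theta$, has diameter at most $r$, and has probability exactly $r^n=\varepsilon$.

Fix a maximal disjoint family of such sets. It has at most $1/\varepsilon$ members. By (7), the probability that some member receives no sample is at most $\varepsilon^{-1}e^{-m\varepsilon}\le\delta$. By maximality every $D_\theta$ meets a member, and a sample in that member is within $2r$ of $\theta$. ■

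**Lemma 2.** *If $(c,L)\in\hat C(\nu)$, then $|c_k|\le\Lambda$ for all $k$, and $B_c$ is $(n^2-1)\Lambda$-Lipschitz.*

*Proof:* Set $s_1=0$. For $2\le k\le n-1$, (2), (3) and (4) give
$$0\le s_k\le ks_{k-1}+(n-k)s_k=R_c(e_k)\le p(e_k)\le\Lambda.$$
Hence $|c_k|=|s_k-s_{k-1}|\le\Lambda$. Each $\theta_{(k)}$ is $1$-Lipschitz, so $R_c$ is $n(n-2)\Lambda$-Lipschitz. By (1), $p$ is $(2n-1)\Lambda$-Lipschitz. The two constants add up to $(n^2-1)\Lambda$. ■

To prove the theorem, assume the event of Lemma 1. Let $(c,L)\in\hat C(\nu)$ and $\ell=\min\{L,1\}$. Since (3) implies $B_c\le\sigma$, we have $0\le B_c\le\ell\sigma$ on $W$. By Lemma 2, both $B_c$ and $B_c-\ell\sigma$ are $n^2\Lambda$-Lipschitz. They change by at most $2rn^2\Lambda=\rho t$ between a point of $D$ and the nearest point of $W$. Therefore
$$-\rho t\ \le\ B_c\ \le\ L\sigma+\rho t\qquad\text{on }D.$$

At a profile of $D$ with $p\ge\rho$, we have $\rho t\le tp\le t\sigma$. At such a profile, then,
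$$0\ \le\ \frac{B_c+tp}{1+t}\ \le\ (L+2t)\sigma.$$
The middle term equals $p-R_c/(1+t)=B_{c/(1+t)}$. So the point (8) satisfies (4) at all these profiles, and it inherits (3) from $c$. Its distance from $(c,L)$ is at most
$$t\|c\|_2+2t\le t(\sqrt n\,\Lambda+2)=\tau.$$
This proves (a).

If $p\ge\rho$ on $D$, the point (8) lies in $C(\nu)$, which gives the first part of (6). It also gives $V(\nu)\le L+2t\le L+\tau$. Minimizing over $\hat C(\nu)$, we obtain $\hat V(\nu)\le V(\nu)\le\hat V(\nu)+\tau$. This proves (b). □

*Remark:* The optimal-in-expectation problem of [1] maximizes $\mathbb E[R_c]$ subject to (3) and $B_c\ge0$. If $c$ meets these constraints on $W$, then $(c,1)\in\hat C(\nu)$. So when $p\ge\rho$ on $D$ and the event of Lemma 1 occurs, $c/(1+t)$ meets them on $D$. The objective is linear in $c$, and hence the optimum over $D$ is at least $1/(1+t)$ times the sampled optimum.
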